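# Convergence of a Halpern–Bregman iteration to a zero of a maximal monotone sum in the absence of a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogbuisi and Mewomo used a Halpern iteration of Bregman resolvents to approximate a common solution of fixed point problems, equilibrium problems and monotone inclusions. We show that no common solution is needed if some or all of the resolvent steps tend to zero. Suppose that the operators with vanishing steps and the normal cone of the remaining constraints have a maximal monotone sum with a zero, and that the remaining constraints satisfy an error bound. For suitable control sequences, the iterates then converge strongly, without averaging, to the Bregman nearest zero of this sum. Such sequences exist for every Legendre function allowed in the original theorem. For the standard Legendre functions on Hilbert and Lebesgue spaces of dimension at least two, and with all steps vanishing and no fixed point constraints, our step condition is necessary and sufficient among control sequences whose ratio tends to zero with small variation.

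**Key Words and Phrases:** Bregman distance, Halpern iteration, inconsistent system, maximal monotone operator, equilibrium problem, resolvent splitting.

**2010 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

In what follows, $E$ is a real reflexive Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of a mapping $T$ and $N_C$ for the normal cone operator of $C$.

Given $g:C\times C\to\mathbb R$, a continuous monotone $B:E\to E^*$ and a lower semicontinuous convex $\varphi:C\to\mathbb R$, put
$$G(x,y)=g(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x).$$
The *generalized mixed equilibrium problem* asks for $x\in C$ with $G(x,y)\ge0$ for all $y\in C$. Its solution set is $EP(G)$. The usual conditions on $g$, which $G$ inherits, are the following, for $x,y,z\in C$:

(A1) $g(x,x)=0$;

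(A2) $g(x,y)+g(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$;

(A4) $g(x,\cdot)$ is convex and lower semicontinuous.

Suantai, Cho and Cholamjiak [19] studied Halpern's iteration for Bregman strongly nonexpansive mappings. Ogbuisi and Mewomo [13] combined it with products of resolvents. Their result reads as follows, in the notation of Section 2.

**Theorem 1.1.** ([13, Theorem 3.1]) *Let $f:E\to\mathbb R$ be a strongly coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Let $T_j:C\to C$ be left Bregman strongly nonexpansive with $F(T_j)=\hat F(T_j)$, let $G_1,\dots,G_N$ be as above, and let $A_1,\dots,A_N$ be maximal monotone. Suppose that*
$$\Omega=\bigcap_jF(T_j)\cap\bigcap_kEP(G_k)\cap\bigcap_iA_i^{-1}(0)\ne\emptyset .$$
*Assume that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\alpha_n+\beta_n+\sum_j\gamma_{nj}=1$, $\inf\beta_n>0$, $\gamma_{nj}\ge0$, $\liminf_n\gamma_{nj}>0$ and $\liminf_n\lambda_n^i>0$. Then the sequence*
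$$\begin{cases}u_n=Res^f_{G_N}\circ\dots\circ Res^f_{G_1}\circ Res^f_{\lambda_n^NA_N}\circ\dots\circ Res^f_{\lambda_n^1A_1}x_n,\\ x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(u)+\beta_n\nabla f(u_n)+\sum_j\gamma_{nj}\nabla f(T_ju_n)\big)\end{cases}\tag{1.1}$$
*converges strongly to $Proj^f_\Omega u$.*

We have added the condition $\liminf_n\gamma_{nj}>0$. The printed hypotheses restrict only $\sum_j\gamma_{nj}$, so they allow some $T_j$ never to be used.

Later work treats countably many equilibrium problems [20] and vanishing resolvent parameters [23], but still assumes a common solution. Without one, the limit of (1.1) need not solve any natural problem. For example, on $\mathbb R$ take $f(x)=x^2/2$, $A_1x=x-1$, $A_2x=x+1$, a constant step $\lambda$, and no other constraints. The limit is $-\lambda/(2+\lambda)$, which depends on the step and on the order of the operators. The natural substitute for a common zero is the zero of $A_1+A_2$.

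For zeros of sums in Hilbert space, Passty [14] considered
$$x_{n+1}=(\mathrm{Id}+\lambda_nA_N)^{-1}\cdots(\mathrm{Id}+\lambda_nA_1)^{-1}x_n,\qquad\{\lambda_n\}\in\ell^2\setminus\ell^1 .$$
When the sum is maximal monotone and has a zero, weighted averages of the iterates converge weakly. The iterates themselves may diverge. Weak convergence of averages under additional constraints is proved in [2, 5].

A vanishing Tikhonov term can produce strong convergence in Hilbert space. Cominetti, Peypouquet and Sorin [10] showed this for the flow of one operator, and Maingé and Moudafi [12] for a hierarchy of two nonexpansive mappings under an error bound. The closest results to ours are those of Peypouquet, Qu and Staudigl [15, 16], who treat one set-valued operator together with single-valued terms and a penalized constraint. In reflexive spaces, Combettes and Nguyen [9] obtain strong convergence for sums, without assuming the sum maximal. Their method is different: it carries dual variables and projects onto outer approximations of the Kuhn–Tucker set.

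We keep iteration (1.1) and allow any subfamily of the steps to tend to zero. Our results are these.

1. We replace $\Omega\neq\emptyset$ by the existence of a zero of a maximal monotone sum. Under an error bound for the remaining constraints and a step condition, the iterates converge strongly (Theorem 3.1). Theorem 1.1 follows with no extra hypothesis.
2. For every admissible $f$ there are control sequences that work for all such problems with a given gauge in a global error bound (Theorem 3.2). If all steps vanish, $f$ need not be uniformly Fréchet differentiable.
3. For pure resolvent splitting in Hilbert and Lebesgue spaces, the step condition is necessary as well as sufficient, given our other conditions on the parameters (Theorem 3.5).
4. A product space version needs no maximality assumption on a sum, and returns $Proj^f_\Omega u$ whenever $\Omega\ne\emptyset$ (Theorem 4.3).

Bregman resolvents need not be nonexpansive, and we do not track the Tikhonov curve. We fix one point of that curve and add a small multiple of the Bregman distance from it to the usual Lyapunov function. This is in the spirit of Evans's perturbed test functions [11]. The averaging argument in Theorem 3.1(a) is Passty's. Condition (iv) below adapts the bounded variation condition of [10], and (v) plays the role of the penalty conditions in [2, 15].

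## 2. Preliminaries

We always assume:

**(F)** $f:E\to\mathbb R$ is a Legendre function with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $f$ is bounded and totally convex on bounded sets.

Then $\nabla f:E\to E^*$ is a norm-to-weak continuous bijection with inverse $\nabla f^*$. Both gradients are bounded on bounded sets, and the conjugate $f^*$ is strongly coercive; see [3].

The *Bregman distance* $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ is bounded on bounded sets and satisfies
$$D_f(w,x)-D_f(w,y)-D_f(y,x)=\langle\nabla f(x)-\nabla f(y),y-w\rangle.\tag{2.1}$$
Since $D_f(w,x)=f(w)-\langle\nabla f(x),w\rangle+f^*(\nabla f(x))$, the coercivity of $f^*$ and $f$ gives
$$D_f(w,x)\to\infty\quad\text{and}\quad D_f(x,w)/\|x\|\to\infty\qquad(\|x\|\to\infty),\tag{2.2}$$
uniformly for $w$ in bounded sets. For a nonempty closed convex set $S$, the *Bregman projection* $Proj^f_Su$ is the unique minimizer of $D_f(\cdot,u)$ on $S$.

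**Definition 2.1.** For $T:C\to C$, let $\hat F(T)$ be the set of weak limits of sequences $\{x_n\}\subset C$ with $\|x_n-Tx_n\|\to0$. We call $T$ *Bregman relatively nonexpansive* if $F(T)=\hat F(T)\neq\emptyset$ and $D_f(w,Tx)\le D_f(w,x)$ for all $w\in F(T)$, $x\in C$.

This class contains the mappings of Theorem 1.1. For such $T$,
$$F(T)=\bigcap_{x\in C}\{w\in C:D_f(w,Tx)\le D_f(w,x)\}.$$
Each of these inequalities is affine in $w$, so $F(T)$ is closed and convex.

**Lemma 2.2.** (Butnariu and Iusem [6]) *If $\{x_n\}$ and $\{y_n\}$ are bounded and $D_f(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.3.** (Reich and Sabach [17]) *If $f$ is also uniformly Fréchet differentiable on bounded sets, then $\nabla f$ is uniformly norm-to-norm continuous on bounded sets.*

**Lemma 2.4.** (see [4]) *For a maximal monotone $A$ and $\lambda>0$, the resolvent $Res^f_{\lambda A}=(\nabla f+\lambda A)^{-1}\circ\nabla f$ is single-valued and defined on $E$. If $y=Res^f_{\lambda A}x$ and $a\in Aw$, then*
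$$D_f(w,y)+D_f(y,x)\le D_f(w,x)-\lambda\langle a,y-w\rangle.\tag{2.3}$$

Inequality (2.3) follows from (2.1) and monotonicity, because $\nabla f(x)-\nabla f(y)\in\lambda Ay$.

**Lemma 2.5.** (Aoyama, Kimura and Takahashi [1]) *Let $G$ satisfy (A1)–(A4). Put*
$$A_Gx=\{\xi\in E^*:G(x,y)\ge\langle\xi,y-x\rangle\ \ \forall y\in C\}$$
*for $x\in C$, and $A_Gx=\emptyset$ otherwise. Then $A_G$ is maximal monotone and $A_G^{-1}(0)=EP(G)$.*

The smooth strictly convex norm assumed in [1] can be obtained by renorming. The equilibrium resolvent $Res^f_{\lambda G}$ is exactly $Res^f_{\lambda A_G}$. We may therefore count equilibrium problems among the monotone inclusions.

**Lemma 2.6.** (Rockafellar [18]) *If $A$ and $A'$ are maximal monotone and $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}A'\ne\emptyset$, then $A+A'$ is maximal monotone.*

**Lemma 2.7.** (cf. Butnariu, Reich and Sabach [7]) *Let $A$ be maximal monotone with $S=A^{-1}(0)\ne\emptyset$. Put $z=Proj^f_Su$ and $w_\delta=Res^f_{A/\delta}u$. Then $\eta_\delta:=D_f(z,u)-D_f(w_\delta,u)\to0$ as $\delta\downarrow0$.*

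*Proof.* By (2.3), $\eta_\delta\ge0$, so $\{w_\delta\}$ is bounded. The elements $\delta(\nabla f(u)-\nabla f(w_\delta))\in Aw_\delta$ therefore tend to $0$ in norm. Hence every weak limit of a sequence $w_{\delta_k}$ with $\delta_k\to0$ lies in $S$. Weak lower semicontinuity of $D_f(\cdot,u)$ gives $\liminf D_f(w_\delta,u)\ge D_f(z,u)$. ∎

**Definition 2.8.** Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. A sequence $\{c_n\}\subset[0,\infty)$ is *negligible* if the solution of
$$\tau_1=0,\qquad\tau_{n+1}=(1-\alpha_n)\tau_n+c_n$$
tends to $0$.

By Xu's lemma [22], this holds if $c_n=o(\alpha_n)$ or $\sum c_n<\infty$. Sums and positive multiples of negligible sequences are negligible. So is any nonnegative sequence eventually dominated by a negligible one.

**Lemma 2.9.** *If $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\eta+c_n$ with $\{c_n\}$ negligible, then $\limsup s_n\le\eta$.*

*Proof.* By induction, $s_n-\eta-\tau_n\le(s_1-\eta)\prod_{k<n}(1-\alpha_k)$, and the product tends to $0$. ∎

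**Definition 2.10.** A *gauge* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. For nonempty $Q\subset E$ and $t\ge0$, put
$$\rho_Q(t)=\sup\{t\,\omega(\|x-y\|)-D_f(x,y):x,y\in Q\}.$$

Every gauge is subadditive, and $\rho_Q$ is nonnegative and nondecreasing. We shall sometimes assume that, for some $p\ge2$ and $\kappa_0>0$,
$$\|x-y\|^p\le\kappa_0D_f(x,y)\qquad(x,y\in E).\tag{$U_p$}$$
This holds for $f=\|\cdot\|^p/p$ in Hilbert spaces with $p=2$, and in $L^s$ and $\ell^s$, $1<s<\infty$, with $p=\max\{2,s\}$; see [21].

**Lemma 2.11.** *(a) If $Q$ is bounded, then $\rho_Q(t)=o(t)$ as $t\downarrow0$.*

*(b) If $(U_p)$ holds and $\omega(t)\le t+t^\theta$ with $0<\theta\le1$, then $\rho_E$ is finite and $\rho_E(t)=O(t^{p/(p-\theta)})$ as $t\downarrow0$.*

*Proof.* (a) Otherwise there are $\eta>0$, $t_k\downarrow0$ and $x_k,y_k\in Q$ with $t_k\omega(\|x_k-y_k\|)-D_f(x_k,y_k)\ge\eta t_k$. Then $D_f(x_k,y_k)\to0$ while $\omega(\|x_k-y_k\|)\ge\eta$, contrary to Lemma 2.2.

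(b) The quantity $\sup_{s\ge0}(ts^\theta-s^p/(2\kappa_0))$ is a constant multiple of $t^{p/(p-\theta)}$. Add the same bound with $1$ in place of $\theta$. ∎

## 3. Main results

Let $f$ satisfy (F), and let $T_j:C\to C$, $j\ge1$, be Bregman relatively nonexpansive. Let $A_1,\dots,A_N$ be maximal monotone with $\operatorname{dom}A_N\subset C$. The last condition holds in (1.1), and can always be arranged by appending $N_C$.

Split $\{1,\dots,N\}$ into disjoint sets $I$ and $H$, either of which may be empty. The steps will vanish for $i\in I$. If $H\ne\emptyset$, assume also that $f$ is uniformly Fréchet differentiable on bounded sets. Put
$$K=\bigcap_jF(T_j)\cap\bigcap_{i\in H}A_i^{-1}(0),\qquad A=N_K+\sum_{i\in I}A_i,\qquad S=A^{-1}(0).$$
The common solution set $\Omega=K\cap\bigcap_{i\in I}A_i^{-1}(0)$ is contained in $S$ and may be empty.

For $u,x_1\in E$, consider
$$\begin{cases}y_n^0=x_n,\qquad y_n^i=Res^f_{\lambda_n^iA_i}y_n^{i-1}\ \ (1\le i\le N),\qquad u_n=y_n^N,\\ x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(u)+\beta_n\nabla f(u_n)+\sum_j\gamma_{nj}\nabla f(T_ju_n)\big),\end{cases}\tag{3.1}$$
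under the following conditions:

(i) $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$;

(ii) $\alpha_n+\beta_n+\sum_j\gamma_{nj}=1$, $\beta_n\ge\beta>0$, $\gamma_{nj}\ge0$, and $\liminf_n\gamma_{nj}>0$ for each $j$;

(iii) $\lambda_n^i\ge\underline\lambda>0$ for $i\in H$, and $\lambda_n^i=\lambda_n$ for $i\in I$, where $0<\lambda_n\to0$;

(iv) $\varepsilon_n:=\alpha_n/\lambda_n\to0$, and $\{|\varepsilon_{n+1}-\varepsilon_n|\}$ is negligible.

Condition (iv) holds, for example, if $\varepsilon_n$ decreases to $0$. We call $y_n^0,\dots,y_n^N$, the points $T_ju_n$ and $x_{n+1}$ the *points of step $n$*.

Put $\gamma_j=\inf_n\gamma_{nj}$ and, for $i\in H$,
$$e_i(x)=\inf\{\|x-y\|+\|y-Res^f_{\lambda A_i}y\|:y\in E,\ \lambda\ge\underline\lambda\}.$$
We say that the *error bound holds on $Q$* with gauge $\omega$ if, for some $\kappa\geq 0$,
$$\operatorname{dist}(x,K)\le\kappa\Big(\sum_j\gamma_j\,\omega(\|x-T_jx\|)+\sum_{i\in H}\omega(e_i(x))\Big)\qquad(x\in Q\cap C).\tag{3.2}$$
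The choice $\omega(t)=t+t^\theta$ gives a Hölder error bound. Condition (3.2) does not involve the operators $A_i$ with $i\in I$, and it is automatic when $K=C$.

**Theorem 3.1.** *In the above setting, suppose that $K\neq\emptyset$, that $A$ is maximal monotone, and that (i)–(iv) hold. When $S\ne\emptyset$, put $z=Proj^f_Su$.*

*(a) If $S=\emptyset$, then $\{x_n\}$ is unbounded.*

*(b) If $S\neq\emptyset$ and $z\in\Omega$, then $x_n\to z$ strongly.*

*(c) Let $S\neq\emptyset$, and let $Q$ contain the points of all steps. One may take $Q=E$, or a sufficiently large ball if $C$ is bounded. Suppose that the error bound holds on $Q$ with gauge $\omega$, and that*

(v) *for every $M>0$, the sequence $\{\rho_Q(M\lambda_n)\}$ is finite and negligible.*

*Then $x_n\to z$ strongly.*

For example, take
$$\lambda_n=\frac1{\sqrt{n+1}},\qquad\alpha_n=\frac{\lambda_n}{\log(n+2)},\qquad\beta_n=\frac{1-\alpha_n}2,\qquad\gamma_{nj}=\frac{1-\alpha_n}{2^{j+1}}.$$
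By Lemma 2.11(b), these sequences satisfy (i)–(v) whenever $(U_p)$ holds and $\omega(t)=t+t^\theta$. Neither $p$ nor $\theta$ needs to be known.

*Proof.* Fix a point $(w,w^*)$ in the graph of $A$ and a decomposition
$$w^*=\nu+\sum_{i\in I}a_i,\qquad\nu\in N_K(w),\quad a_i\in A_iw.$$
For $i\in H$ put $a_i=0$. This belongs to $A_iw$ because $w\in K$.

*Step 1. A bound for one step.* By (2.3),
$$D_f(w,y_n^i)+D_f(y_n^i,y_n^{i-1})\le D_f(w,y_n^{i-1})-\lambda_n\langle a_i,y_n^i-w\rangle\qquad(1\le i\le N).\tag{3.3}$$
With the second part of (2.2), this bounds $y_n^1,\dots,y_n^N$ successively. The inequality $D_f(w,T_ju_n)\le D_f(w,u_n)$ then bounds $T_ju_n$ uniformly in $j$. In particular, the series in (3.1) converges absolutely, and $x_{n+1}$ is bounded too.

Thus the points of step $n$ lie in a ball about $0$ whose radius depends only on $f$ and on upper bounds for $N$, $\|x_n\|$, $\|u\|$, $\|w\|$ and $\lambda_n\|a_i\|$. If $C$ is bounded, then $\{x_n\}$ is bounded by (3.1), so one ball contains the points of all steps.

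*Step 2. The basic inequality.* Apply (2.1) with $y=x_{n+1}$ and with $x$ equal to $u$, $u_n$ and $T_ju_n$. Add the identities with weights $\alpha_n$, $\beta_n$ and $\gamma_{nj}$. The right-hand sides sum to zero by (3.1). Since $D_f(w,T_ju_n)\le D_f(w,u_n)$, we get
$$\begin{aligned}D_f(w,x_{n+1})\le{}&(1-\alpha_n)D_f(w,u_n)+\alpha_n[D_f(w,u)-D_f(x_{n+1},u)]\\&-\beta_nD_f(x_{n+1},u_n)-\sum_j\gamma_{nj}D_f(x_{n+1},T_ju_n).\end{aligned}$$
Put $\mu_n=(1-\alpha_n)\lambda_n$ and
$$\Delta_n=(1-\alpha_n)\sum_{i=1}^ND_f(y_n^i,y_n^{i-1})+\beta_nD_f(x_{n+1},u_n)+\sum_j\gamma_{nj}D_f(x_{n+1},T_ju_n),$$
$$b_n=\langle\nu,x_{n+1}-w\rangle+\sum_{i\in I}\langle a_i,x_{n+1}-y_n^i\rangle,\qquad r_n=\mu_nb_n-\Delta_n.$$
Note that $-\sum_i\langle a_i,y_n^i-w\rangle=b_n-\langle w^*,x_{n+1}-w\rangle$. Summing (3.3) over $i$ and substituting gives
$$\begin{aligned}D_f(w,x_{n+1})\le{}&(1-\alpha_n)D_f(w,x_n)+\alpha_n[D_f(w,u)-D_f(x_{n+1},u)]\\&-\mu_n\langle w^*,x_{n+1}-w\rangle+r_n.\end{aligned}\tag{3.4}$$
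We call $r_n$ the *defect* of the decomposition, and write $r_n^+=\max\{r_n,0\}$.

*Step 3. If $\{x_n\}$ is bounded, then $r_n^+=o(\lambda_n)$.* Suppose instead that $r_n\ge\eta\lambda_n$ along a subsequence, for some $\eta>0$. We work along this subsequence. By Step 1, all the points involved are bounded, and hence so is $\{b_n\}$. Therefore
$$b_n\ge\eta\qquad\text{and}\qquad\Delta_n\le\mu_nb_n\to0.$$
Since $1-\alpha_n\ge\beta_n\ge\beta$, condition (ii) and Lemma 2.2 give, for all $i$ and $j$,
$$\|y_n^i-y_n^{i-1}\|\to0,\qquad\|x_{n+1}-u_n\|\to0,\qquad\|x_{n+1}-T_ju_n\|\to0.$$
Pass to a further subsequence with $u_n\rightharpoonup\bar x$. Then $\bar x\in\hat F(T_j)=F(T_j)$ for every $j$. For $i\in H$, Lemma 2.3 shows that
$$\big(\nabla f(y_n^{i-1})-\nabla f(y_n^i)\big)/\lambda_n^i\in A_iy_n^i$$
tends to $0$ in norm. As $y_n^i\rightharpoonup\bar x$, maximal monotonicity gives $0\in A_i\bar x$. Hence $\bar x\in K$, and $b_n\to\langle\nu,\bar x-w\rangle\le0$. This contradicts $b_n\ge\eta$.

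*Step 4. Proof of (a).* Suppose that $\{x_n\}$ is bounded. Since $\alpha_n=o(\lambda_n)$, inequality (3.4) and Step 3 give
$$\lambda_n\langle w^*,x_{n+1}-w\rangle\le D_f(w,x_n)-D_f(w,x_{n+1})+o(\lambda_n).$$
By (i) and (iv), $\sum\lambda_n=\infty$. Let $\bar x$ be a weak cluster point of the averages $\sum_{n\le m}\lambda_nx_{n+1}/\sum_{n\le m}\lambda_n$. Summation gives $\langle w^*,w-\bar x\rangle\ge0$ for every $(w,w^*)$ in the graph of $A$. By maximality, $\bar x\in S$.

*Step 5. Let $S\ne\emptyset$. If some decomposition of $(z,0)$ has a defect with $\{r_n^+\}$ negligible, then $x_n\to z$.* Put $d_n=D_f(z,x_n)$. By (3.4),
$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n[D_f(z,u)-D_f(x_{n+1},u)]+r_n^+.\tag{3.5}$$
Lemma 2.9 gives $\limsup d_n\le D_f(z,u)$, so $\{x_n\}$ is bounded by (2.2).

Fix $\delta>0$, and take
$$w=Res^f_{A/\delta}u,\qquad w^*=\delta(\nabla f(u)-\nabla f(w))\in Aw.$$
Put $d_n'=D_f(w,x_n)$ and $h_n=D_f(w,u)-D_f(x_{n+1},u)$. Both sequences are bounded. By (2.1),
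$$\langle w^*,x_{n+1}-w\rangle=\delta\,[h_n+D_f(x_{n+1},w)]\ge\delta h_n.$$
Applying (3.4) and Step 3 to any decomposition of $(w,w^*)$, we obtain
$$d'_{n+1}\le(1-\alpha_n)d_n'+(\alpha_n-\delta\mu_n)h_n+o(\lambda_n).\tag{3.6}$$
Since $\alpha_n=o(\lambda_n)$ and $\mu_n/\lambda_n\to1$, it follows that $d'_{n+1}\le d'_n-\delta\lambda_nh_n+o(\lambda_n)$. Multiplying by $\varepsilon_n/\delta$ gives
$$\frac{\varepsilon_n}\delta d'_{n+1}\le\frac{\varepsilon_n}\delta d'_n-\alpha_nh_n+o(\alpha_n).\tag{3.7}$$

The bracket in (3.5) equals $h_n+\eta_\delta$, with $\eta_\delta$ as in Lemma 2.7. The terms $\alpha_nh_n$ therefore cancel when (3.5) and (3.7) are added. With $V_n=d_n+\varepsilon_nd_n'/\delta$, we obtain
$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_n\eta_\delta+r_n^++\frac{\alpha_n\varepsilon_n}{\delta}d_n'+\frac{|\varepsilon_{n+1}-\varepsilon_n|}{\delta}d'_{n+1}+o(\alpha_n).$$
By (iv), the sum of the last four terms is bounded above by a negligible sequence. Lemma 2.9 gives
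$$\limsup d_n\le\limsup V_n\le\eta_\delta.$$
Letting $\delta\downarrow0$ and using Lemma 2.7, we get $d_n\to0$. By Lemma 2.2, $x_n\to z$.

*Step 6. Proof of (b) and (c).* If $z\in\Omega$, choose $\nu=0$ and all $a_i=0$. Then $r_n=-\Delta_n\le0$, and (b) follows from Step 5.

For (c), take any decomposition of $(z,0)$ and put
$$\ell_n=\sum_{i=1}^N\omega(\|y_n^i-y_n^{i-1}\|)+\omega(\|x_{n+1}-u_n\|)+\sum_j\gamma_{nj}\,\omega(\|x_{n+1}-T_ju_n\|).$$
The triangle inequality and the properties of $\omega$ give
$$\|x_{n+1}-y_n^i\|\le\ell_n,\qquad\sum_j\gamma_j\,\omega(\|u_n-T_ju_n\|)\le\ell_n,\qquad\omega(e_i(u_n))\le2\ell_n\quad(i\in H).$$
For the last estimate, use $y=y_n^{i-1}$ and $\lambda=\lambda_n^i$ in the definition of $e_i$. Also $\langle\nu,u_n-z\rangle\le\|\nu\|\operatorname{dist}(u_n,K)$, because $\nu\in N_K(z)$. Hence (3.2) yields
$$b_n\le M_0\ell_n,\qquad M_0=1+\|\nu\|\big(1+\kappa(2N+1)\big)+\sum_{i\in I}\|a_i\|.$$
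Each term $\omega(\|x-y\|)$ of $\ell_n$ is matched in $\Delta_n$ by the term $D_f(x,y)$, with a weight at least $\beta$ times as large. The weights in $\ell_n$ sum to at most $N+2$, and $\beta\le1$. Comparing term by term gives
$$r_n\le(N+2)\,\rho_Q(M_0\lambda_n/\beta).\tag{3.8}$$
By (v), $\{r_n^+\}$ is negligible, and Step 5 completes the proof. ∎

For a general $f$, the function $\rho_E$ may be infinite. The next theorem shows that no further assumption on $f$ is needed, even when $C$ is unbounded.

**Theorem 3.2.** *Let $f$ satisfy (F) and let $\omega$ be a gauge. There are sequences $\{\lambda_n\}$ and $\{\alpha_n\}\subset(0,1/2]$, depending only on $f$ and $\omega$, which satisfy (i), (iv) and $0<\lambda_n\to0$, and have the following property. For all data and remaining parameters as in Theorem 3.1 such that $S\ne\emptyset$ and the error bound holds on $E$ with gauge $\omega$, the sequence (3.1) converges strongly to $Proj^f_Su$.*

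*Proof.* For each such problem, fix a decomposition of $(z,0)$. Say that the problem has *size at most $k$* if $N+2$, $M_0/\beta$, $\|u\|$, $\|x_1\|$, $\|z\|$ and all $\|a_i\|$ are at most $k$. We choose the parameters on consecutive blocks $n_k\le n<n_{k+1}$, with $n_1=1$ and always $\lambda_n\le1$.

Suppose that $n_k$ has been chosen. Applying Step 1 finitely many times, we find $R_k$, depending only on $f$, $k$ and $n_k$, such that
$$\max\{D_f(z,x_{n_k}),\,D_f(z,u)+1\}\le R_k$$
for every problem of size at most $k$. By (2.2) and Step 1, there is a ball $Q_k$, depending only on $f$, $k$ and $R_k$, that contains the points of step $n$ of any such problem whenever $D_f(z,x_n)\le R_k$.

By Lemma 2.11(a), we can choose $0<t_k\le1/(k+1)$ with $\rho_{Q_k}(kt_k)\le t_k/k^3$. Set
$$n_{k+1}=n_k+\lceil k/t_k\rceil,\qquad\lambda_n=t_k,\quad\alpha_n=t_k/k\qquad(n_k\le n<n_{k+1}).$$
Each block contributes at least $1$ to $\sum\alpha_n$, and $\varepsilon_n=1/k$ on block $k$. Thus (i) and (iv) hold.

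Consider a problem of size at most $k$, and an index $n$ in block $k$ with $D_f(z,x_n)\le R_k$. The derivation of (3.8) uses only the points of step $n$, so
$$r_n\le k\rho_{Q_k}(kt_k)\le\alpha_n/k.$$
Then (3.4), applied to $(z,0)$, gives $D_f(z,x_{n+1})\le R_k$. By induction, $r_n\le\alpha_n/k$ throughout block $k$. Every problem has size at most $k$ for all large $k$. Hence $r_n^+=o(\alpha_n)$, and Step 5 applies. ∎

**Corollary 3.3.** *Theorem 1.1 holds, even for Bregman relatively nonexpansive mappings $T_j$.*

*Proof.* List the operators $A_1,\dots,A_N,A_{G_1},\dots,A_{G_N}$, give the last $N$ of them step $1$, and take $I=\emptyset$. Then $A=N_\Omega$ is maximal monotone and $S=\Omega$. The sequence $\{\lambda_n\}$ does not occur in the iteration, so we may define
$$\varepsilon_n=\sup_{m\ge n}\sqrt{\alpha_m},\qquad\lambda_n=\alpha_n/\varepsilon_n\le\sqrt{\alpha_n}.$$
Conditions (i)–(iv) hold, and Theorem 3.1(b) applies. ∎

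At the other extreme, take $H=\emptyset$, $C=E$ and $T_j=\mathrm{Id}$. Then (3.1) becomes
$$x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(Res^f_{\lambda_nA_N}\circ\dots\circ Res^f_{\lambda_nA_1}x_n)\big),\tag{3.9}$$
and (3.2) holds trivially with $\omega(t)=t$. Theorems 3.1 and 3.2, with Lemma 2.11(b), give the following.

**Corollary 3.4.** *Let $f$ satisfy (F), and let $A_1,\dots,A_N$ and their sum $A$ be maximal monotone. Assume one of the following:*

- *$\{\lambda_n\}$ and $\{\alpha_n\}$ are given by Theorem 3.2 for $\omega(t)=t$;*
- *$(U_p)$, (i) and (iv) hold, $0<\lambda_n\to0$, and $\{\lambda_n^{p/(p-1)}\}$ is negligible.*

*If $A$ has a zero, then (3.9) converges strongly to $Proj^f_{A^{-1}(0)}u$. Otherwise it is unbounded.*

We next show that the condition on $\lambda_n^{p/(p-1)}$ is exact. For this we need a local converse of $(U_p)$.

**$(L_p)$** There are $\bar u\in E$, linearly independent $v_1,v_2\in E$ and $\kappa_1>0$ such that
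$$|\langle\nabla f(y)-\nabla f(x),v_1\rangle|\le\kappa_1\|y-x\|^{p-1}$$
for all $x\in\bar u+\mathbb Rv_2$ and $y\in\bar u+\operatorname{span}\{v_1,v_2\}$ sufficiently close to $\bar u$.

In dimension at least two, all the examples given after $(U_p)$ satisfy $(L_p)$. This is immediate in Hilbert space. In $L^s$ or $\ell^s$, take unit vectors $v_1,v_2$ with disjoint supports. If $s\ge2$, take $\bar u=0$; for $y=t_1v_1+t_2v_2$, the left-hand side is $|t_1|^{s-1}$. If $s<2$, take $\bar u=v_1+v_2$, near which the restriction of $f$ to $\operatorname{span}\{v_1,v_2\}$ is smooth.

**Theorem 3.5.** *Let $f$ satisfy (F), $(U_p)$ and $(L_p)$, and put $q=p/(p-1)$. Suppose that (i) and (iv) hold and $0<\lambda_n\to0$. The following are equivalent.*

*(1) For every finite family of maximal monotone operators whose sum $A$ is maximal monotone and has a zero, and all $u,x_1\in E$, the sequence (3.9) converges strongly to $Proj^f_{A^{-1}(0)}u$.*

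*(2) $\displaystyle\lim_{n\to\infty}\sum_{k=1}^n\lambda_k^q\prod_{m=k+1}^n(1-\alpha_m)=0$.*

*In particular, for $\lambda_n=(n+1)^{-a}$ and $\alpha_n=(n+1)^{-b}$ with $0<a<b\le1$, statement (1) holds if and only if $b<qa$.*

*Proof.* Statement (2) says that $\{\lambda_n^q\}$ is negligible, so it implies (1) by Corollary 3.4.

Assume (1). Put $u=x_1=\bar u$ and
$$z_0=u-v_2,\qquad\Lambda=u+\mathbb Rv_2,\qquad\Pi=u+\operatorname{span}\{v_1,v_2\}.$$
Choose $v_1^*,v_2^*\in E^*$ biorthogonal to $v_1,v_2$, and define
$$A_1=A_3=N_\Lambda,\qquad A_2x=\langle v_1^*,x-z_0\rangle v_2^*-\langle v_2^*,x-z_0\rangle v_1^*+N_\Pi(x).$$
The affine part of $A_2$ has a skew linear part, so $A_2$ is maximal monotone by Lemma 2.6. For $x\in\Lambda$, every element of $A_2x$ annihilates $v_2$. Therefore $A_1+A_2+A_3=N_\Lambda$, and (1) gives $x_n\to u$.

The point $z_0$ is a common zero of the three operators. Apply (3.4) with $w=z_0$, $\nu=0$ and all $a_i=0$. For $\sigma_n=D_f(z_0,u)-D_f(z_0,x_n)$, this gives
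$$\sigma_1=0,\qquad\sigma_{n+1}\ge(1-\alpha_n)\sigma_n+\Delta_n.$$
Since $x_n\to u$ and $\nabla f$ is norm-to-weak continuous, $\sigma_n\to0$. Hence $\{\Delta_n\}$ is negligible. In particular $\Delta_n\to0$, so $y_n^1\to u$ and $y_n^2\to u$ by $(U_p)$.

Now $y_n^1\in\Lambda$ and $y_n^2\in\Pi$. Pair the inclusion $\nabla f(y_n^1)-\nabla f(y_n^2)\in\lambda_nA_2y_n^2$ with $v_1$ and use $(L_p)$. For large $n$,
$$\lambda_n\langle v_2^*,y_n^2-z_0\rangle=\langle\nabla f(y_n^2)-\nabla f(y_n^1),v_1\rangle\le\kappa_1\|y_n^2-y_n^1\|^{p-1}.$$
The factor $\langle v_2^*,y_n^2-z_0\rangle$ tends to $1$. By $(U_p)$,
$$\lambda_n^q=O(\|y_n^2-y_n^1\|^p)=O(\Delta_n),$$
which proves (2).

For the power sequences, $b<qa$ gives $\lambda_n^q=o(\alpha_n)$. If $b\ge qa$, then $\lambda_n^q\ge\alpha_n$, and $\{\alpha_n\}$ is not negligible. ∎

**Remark 3.6.** The condition $\varepsilon_n\to0$ determines the limit. Suppose that $C$ is bounded, and replace (iv) in Theorem 3.1 by $\varepsilon_n\to\delta>0$. Steps 1–3 and inequality (3.6) remain valid, and give $d'_{n+1}\le(1-\alpha_n)d_n'+o(\alpha_n)$. Hence $x_n\to Res^f_{A/\delta}u$, with no error bound. We do not claim that the variation condition in (iv) is necessary.

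## 4. Applications

### 4.1. Convex feasibility problem

Let $K_1,\dots,K_N\subset E$ be nonempty, closed and convex, possibly with empty intersection. Put $\psi_i=\frac12\operatorname{dist}(\cdot,K_i)^2$. These functions are continuous and convex, so $\sum_i\partial\psi_i=\partial\sum_i\psi_i$ is maximal monotone. Corollary 3.4 gives the following.

**Theorem 4.1.** *Let $f$, $\{\lambda_n\}$ and $\{\alpha_n\}$ be as in Corollary 3.4. Suppose that the set $S$ of minimizers of $\sum_i\operatorname{dist}(\cdot,K_i)^2$ is nonempty. Then (3.9), with $A_i=\partial\psi_i$, converges strongly to $Proj^f_Su$.*

If the sets meet, then $S=\bigcap_iK_i$. In Hilbert space with $f=\frac12\|\cdot\|^2$, the resolvents are the under-relaxed projections $\mathrm{Id}+\frac{\lambda_n}{1+\lambda_n}(P_{K_i}-\mathrm{Id})$.

### 4.2. Equilibrium problems and variational inequalities

**Theorem 4.2.** *Let $f$, $\{\lambda_n\}$ and $\{\alpha_n\}$ be as in Corollary 3.4. Let $G_1,\dots,G_N$ satisfy (A1)–(A4), and put $G=\sum_kG_k$. Assume either that $\operatorname{int}C\neq\emptyset$, or that $G_k(x,y)=\langle B_kx,y-x\rangle$ with each $B_k:E\to E^*$ continuous and monotone. If $EP(G)\ne\emptyset$, then (3.9), formed with the resolvents $Res^f_{\lambda_nG_k}$, converges strongly to $Proj^f_{EP(G)}u$.*

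*Proof.* In the first case, $G_k(x,\cdot)$ is continuous, hence subdifferentiable, on $\operatorname{int}C$. Thus $\operatorname{int}C\subset\operatorname{dom}A_{G_k}$. In the second case, $\sum_kA_{G_k}=\sum_kB_k+N_C$. In both cases, Lemma 2.6 shows that $\sum_kA_{G_k}$ is maximal monotone. Its graph lies in that of the monotone operator $A_G$, so the two operators coincide. Apply Corollary 3.4. ∎

### 4.3. Systems of unknown consistency

As the proof of Theorem 3.5 shows, $S$ can be larger than a nonempty $\Omega$. A product space formulation removes this discrepancy, and also makes the sum automatically maximal. The relaxation used here is of the kind considered in Hilbert space by Combettes [8].

Let $f$ satisfy (F). Let $T_j:C\to C$ be Bregman relatively nonexpansive with $F=\bigcap_jF(T_j)\neq\emptyset$, and let $A_1,\dots,A_N$ be arbitrary maximal monotone operators. Put $\Omega=F\cap\bigcap_iA_i^{-1}(0)$. For $\mathbf x=(x^0,\dots,x^N)$ in $E^{N+1}$, with the $\ell^2$ product norm, define
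$$\mathbf f(\mathbf x)=\sum_{i=0}^Nf(x^i),\qquad\Psi(\mathbf x)=\frac12\sum_{i=1}^N\|x^i-x^0\|^2,\qquad\mathbf T_j\mathbf x=(T_jx^0,x^1,\dots,x^N),$$
where $\mathbf T_j$ acts on $C\times E^N$. Let $\mathbf M=N_F\times A_1\times\dots\times A_N$. We call the elements of $\mathbf S=(\mathbf M+\partial\Psi)^{-1}(0)$ *relaxed solutions*.

Run (3.1) with $\mathbf f$, the mappings $\mathbf T_j$, the anchor $\mathbf u=(u,\dots,u)$ and the two operators
$$\mathbf A_1=\partial\Psi,\qquad\mathbf A_2=N_C\times A_1\times\dots\times A_N,$$
both with step $\lambda_n$. The first resolvent does not involve the operators $A_i$ or $T_j$. The second is computed componentwise.

**Theorem 4.3.** *In this setting, assume (i)–(iv), and let $\{\mathbf x_n\}$ be the resulting sequence.*

*(a) If $\Omega\ne\emptyset$, then every component of $\mathbf x_n$ converges strongly to $Proj^f_\Omega u$.*

*(b) Suppose that $\operatorname{dist}(x,F)\le\kappa\sum_j\gamma_j\,\omega(\|x-T_jx\|)$ on $C$ for some gauge $\omega$, and let $\{\lambda_n\}$ and $\{\alpha_n\}$ be given by Theorem 3.2 for $\mathbf f$ and $\omega$. If $\mathbf S\ne\emptyset$, then $\mathbf x_n\to Proj^{\mathbf f}_{\mathbf S}\mathbf u$ strongly. Otherwise $\{\mathbf x_n\}$ is unbounded.*

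*Proof.* The function $\mathbf f$ satisfies (F). Each $\mathbf T_j$ is Bregman relatively nonexpansive, and their common fixed point set is $\mathbf K=F\times E^N$. Since $F\subset C$, we have $N_F+N_C=N_F$, and so
$$N_{\mathbf K}+\mathbf A_1+\mathbf A_2=\mathbf M+\partial\Psi.$$
This operator is maximal monotone by Lemma 2.6. The error bound in (b) is exactly (3.2) for the product problem. Thus (b) follows from Theorems 3.2 and 3.1(a).

For (a), let $w\in\Omega$ and $\mathbf w=(w,\dots,w)$. Then $0\in\mathbf M\mathbf w$ and $0\in\partial\Psi(\mathbf w)$, so $\mathbf w\in\mathbf S$. Conversely, let $\mathbf x\in\mathbf S$, with $\mathbf m\in\mathbf M\mathbf x$ and $-\mathbf m\in\partial\Psi(\mathbf x)$. By convexity and monotonicity,
$$0=\Psi(\mathbf w)\ge\Psi(\mathbf x)+\langle\mathbf m,\mathbf x-\mathbf w\rangle\ge\Psi(\mathbf x).$$
Hence all components of $\mathbf x$ coincide. At such a point $\partial\Psi(\mathbf x)=\{0\}$, so $\mathbf m=0$ and $x^0\in\Omega$.

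Thus $\mathbf S$ is the diagonal copy of $\Omega$, and every component of $Proj^{\mathbf f}_{\mathbf S}\mathbf u$ equals $Proj^f_\Omega u$. This point is a common solution of the product problem, so Theorem 3.1(b) applies. ∎

Part (a) reaches the conclusion of Theorem 1.1 without uniform Fréchet differentiability of $f$. Under the hypotheses of (b), one run covers both the consistent and the inconsistent case.
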